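# When Do Fewer Websites Attract More Traffic?

Claude

*Autonomous unpublished manuscript*

### (Finite Horizons and Actual Clicks)

**Abstract.** Popularity rankings can reward a message for having few outlets. Germano and Sobbrio (2018) derived this *advantage of the fewer* for late users of a highly persistent ranking that is updated with click probabilities. We prove that in their two-signal model, from a uniform initial ranking, it holds for every user, every persistence level and every realization of the users' signals. We then let the ranking count actual clicks. If the attention bias $\alpha$ is at least one, the effect again holds at all dates simultaneously, under a suitable coupling. For every $0<\alpha<1$ this can fail, but the effect holds almost surely in the long run, for any number of signals and any positive initial ranking. The main tool is a majorization theorem for nonlinear urns with different numbers of colors. For ordinal rankings with geometric attention, we extend a threshold result of Germano, Gómez and Le Mens (2019) and show that traffic need not be monotone in the number of outlets.

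**Keywords:** Popularity Ranking, Advantage of the Fewer, Misinformation, Nonlinear Urns, Majorization, Coupling.

## 1 Introduction

A search engine that ranks by popularity turns the clicks of earlier readers into the attention of later ones. If few websites carry a claim, the readers who seek it are concentrated on those websites. The websites then rise in the ranking and draw readers who were not seeking the claim. Removing some outlets of a false story may therefore enlarge its audience.

Germano and Sobbrio (2018), henceforth GS, identified this effect and named it the *advantage of the fewer* ($AOF$). Their Proposition 1 says that, from a uniform initial ranking, the probability that individual $N$ clicks on the websites with a given signal is weakly decreasing in their number, provided that both signals remain available and the majority does not change sides. Both $N$ and the persistence $\kappa$ of the ranking must be large, because the proof studies the rest points of an approximating differential equation. Their algorithm also records each individual's vector of click probabilities, so websites with the same signal stay tied forever.

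This paper asks whether $AOF$ holds without the approximation, and whether it survives when the algorithm observes only the website that was clicked. We obtain three sets of results.

First, $AOF$ holds exactly (Proposition 1). In the model of GS with a uniform initial ranking, it holds for every $N$, every $\kappa$, every attention bias $\alpha>0$ and every sequence of individual signals. If the algorithm counts actual clicks and $\alpha\ge1$, the two environments can be coupled so that *everyone who reads a signal when it has more outlets also reads it when it has fewer*. This also covers the entry or removal of a signal's least popular outlets.

Second, the threshold $\alpha=1$ for click counts is sharp. For each $0<\alpha<1$ the comparison can fail at the third search (Proposition 2). Nevertheless, for every $\alpha>0$ the smaller group obtains a strictly larger long-run share of clicks, provided that the initial ranking is uniform, each signal has some committed readers, and some readers are flexible (Proposition 3).

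Third, we vary the model. With click counts and $0<\alpha\le1$, a long-run form of $AOF$ holds for any number of signals (Proposition 4). With an ordinal ranking and geometric attention, a sufficiently small group eventually gains from the ranking. But when attention declines slowly with position, an additional outlet *raises* long-run traffic on either side of a single threshold (Proposition 5).

Two questions remain open. We do not know whether the pathwise result extends to geometrically discounted actual clicks when $\alpha>1$. Nor do we know whether, with click counts and $\alpha<1$, $AOF$ holds in expectation at every finite date.

**Related Literature.** The model and the effect are due to GS. We follow the numbering of their 2018 version, which treats actual clicks, ordinal rankings and mergers through numerical examples. The closest later result is that of Germano, Gómez and Le Mens (2019). For an ordinal ranking they compare a sufficiently small group with a sufficiently large one, assuming three particular user types and a sufficiently small share of committed users. Proposition 5 removes both assumptions on users. Analytis, Gelastopoulos and Stojic (2019) study the convergence of ordinal rankings.

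With click counts, the model is a trial-offer market with heterogeneous users. For $\alpha\le1$ and finitely many types, Zhu, Cheung and Xie (2023) prove convergence in such markets and relate the limit to a concave program. Proposition 4 adds the comparative statics in group sizes.

Asselah et al. (2015) use majorization to compare urns with the same colors and different drawing rules. Our Lemma 1 fixes the rule and changes the number of colors. It was suggested in part by a result of Sarantsev (2013), that removing extreme particles from a system of competing Brownian particles widens the remaining gaps.

Section 2 sets up the model, and Section 3 states the main result. Section 4 treats long-run traffic and learning, Section 5 gives the extensions, and Section 6 concludes. The Appendix contains the proofs.

## 2 The Model

### 2.1 Information Structure

There are $M$ websites, divided into two nonempty *camps* $J$ and $H$ according to the signal they report. Individuals $n=1,2,\dots$ have i.i.d. *types* $\theta_n\in[0,1]$, which measure their taste for camp $J$. An individual is *flexible* if $0<\theta_n<1$ and *committed* otherwise. The type distribution is arbitrary, except that flexible individuals have positive probability.

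The information structure of GS is a special case. There $M$ is odd, and individual $n$ receives two conditionally independent binary signals. The signal $x_n$ equals the true state with probability $p\in(\frac12,1)$, and $z_n$ equals the websites' majority signal with probability $\mu\in(\frac12,1]$. If camp $J$ reports $y_J$, then
$$\theta_n=\gamma\,\mathbf 1\{x_n=y_J\}+(1-\gamma)\,\mathbf 1\{z_n=y_J\},\tag{1}$$
where $\gamma\in(0,1)$ is the preference for like-minded news. Given the state and the websites' signals, the law of $\theta_n$ depends only on whether $J$ is correct and whether it is the majority.

### 2.2 Individuals

Type $\theta$ gives value $v_m(\theta)=\theta/|J|$ to each $m\in J$ and $v_m(\theta)=(1-\theta)/|H|$ to each $m\in H$. Facing the ranking $r_n$, a probability vector over websites, individual $n$ clicks on $m$ with probability
$$\rho_{n,m}=\frac{r_{n,m}^\alpha\,v_m(\theta_n)}{\sum_l r_{n,l}^\alpha\,v_l(\theta_n)}.\tag{2}$$
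Here $\alpha>0$ is the *attention bias*. The baseline of GS is $\alpha=1$.

Define the *relative prominence* of $J$ as
$$u_n=\frac{|J|^{-1}\sum_{m\in J}r_{n,m}^\alpha}{|H|^{-1}\sum_{m\in H}r_{n,m}^\alpha}.\tag{3}$$
The total clicking probability on $J$ is then
$$\rho_{n,J}=\Phi_{\theta_n}(u_n),\qquad \Phi_\theta(u)=\frac{\theta u}{\theta u+1-\theta}.$$
The function $F(u)=\mathbb E\,\Phi_\theta(u)$ is continuous and strictly increasing. We write $\bar\theta=\mathbb E\theta=F(1)$.

### 2.3 Search Engine and Ranking Algorithm

Websites have positive scores $s_{n,m}$ with sum $S_n$. Initial scores are deterministic, and
$$r_n=s_n/S_n,\qquad s_{n+1}=s_n+\delta_nc_n,\tag{4}$$
where the weights $\delta_n>0$ are deterministic. We distinguish two recording rules.

- With *fractional clicks*, $c_n=\rho_n$.
- With *actual clicks*, $c_n$ is the unit vector $e_{m_n}$ of a website $m_n$ drawn from $\rho_n$.

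Actual clicks with $\delta_n\equiv1$ are called *click counts*.

The algorithm of GS is $r_{n+1}=(\kappa r_n+\rho_n)/(\kappa+1)$. It is the case of fractional clicks with $S_1=\kappa$ and $\delta_n=(1+1/\kappa)^{n-1}$. Taking $\delta_n\equiv1$ gives a persistence that grows linearly in $n$, as in their asymptotic analysis.

### 2.4 Search Environments

A *search environment* $\mathcal E$ specifies the camps, the initial scores, the type distribution, $\alpha$, $(\delta_n)$ and the recording rule. Primes refer to a second environment $\mathcal E'$.

**Definition 1.** Write $\mathcal E\prec\mathcal E'$ if the environments differ only in that $J\subseteq J'$ and $H\supseteq H'$, with at least one inclusion strict. Websites in $J$ and in $H'$ have the same initial scores in both. Put
$$\Lambda=\frac{|J'|\,|H|}{|J|\,|H'|}>1.$$
The pair has a *uniform start* if all initial scores in both environments are equal. It has a *bottom start* if:

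- the initial scores within $J'$ differ by integers, and none in $J'\setminus J$ exceeds one in $J$; and
- the initial scores within $H$ differ by integers, and none in $H\setminus H'$ exceeds one in $H'$.

A uniform start is a bottom start. The comparison in GS has a uniform start and moves one website between the camps. Their exclusion of $|J|=0,\frac{M-1}2,M-1$ keeps both camps nonempty and leaves the law of (1) unchanged.

## 3 Popularity Ranking and the Advantage of the Fewer ($AOF$)

Our main result compares two environments at all dates at once.

**Proposition 1.** *Let $\mathcal E\prec\mathcal E'$, and suppose one of the following holds:*

*(a) clicks are fractional and the start is uniform, with any $\alpha>0$ and any $(\delta_n)$;*

*(b) clicks are actual, the start is uniform and $\alpha=1$, with any $(\delta_n)$;*

*(c) the algorithm uses click counts, the pair has a bottom start and $\alpha\ge1$.*

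*Then the environments can be constructed on one probability space, with the same types, so that almost surely*
$$u_n\ge u_n'\quad\text{and}\quad\rho_{n,J}\ge\rho'_{n,J'}\qquad\text{for all }n\ge1.\tag{5}$$
*In case (a), (5) holds for every sequence of types. In cases (b) and (c), every individual who clicks on $J'$ in $\mathcal E'$ clicks on $J$ in $\mathcal E$. If $J\ne J'$ and $H\ne H'$, both inequalities are strict for every flexible individual $n\ge2$.*

Case (a) contains Proposition 1 of GS and removes its conditions on $N$ and $\kappa$. Cases (a) and (b) follow from a short induction, because a camp's total score determines its prominence.

Case (c) needs a different argument. Actual clicks break the ties within a camp, and for $\alpha>1$ a camp is more prominent when its clicks are more concentrated. Concentration cannot simply be compared one click at a time. For example, the scores $(5,3,1)$ are more concentrated than $(5,2,2)$, yet for $\alpha=2$ the leader wins the camp's next click with probability $25/35$ in the first case and $25/33$ in the second. Appendix A shows that the entire histories can nevertheless be coupled so that the smaller camp is at least as concentrated after any given number of clicks.

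Definition 1 lets the total number of websites vary. Under (c), therefore, banning a camp's least popular outlets weakly raises its traffic at every date, as long as one outlet remains. An entrant that starts at the bottom weakly lowers the traffic of its own camp.

The restriction on $\alpha$ in (c) cannot be relaxed.

**Proposition 2.** *Fix $0<\alpha<1$ and $s>0$. Let $\mathcal E\prec\mathcal E'$ use click counts and have a uniform start at score $s$, with $|J'|=|J|+1$. If $|J|$ is large enough, then $u_3$ does not first-order stochastically dominate $u_3'$. Hence no coupling satisfies (5).*

With concave attention, a camp gains from spreading its clicks over different websites, and a larger camp is more likely to do so.

## 4 Popularity Ranking and Asymptotic Learning

### 4.1 Long-Run Traffic

The failure in Proposition 2 is transient. Under click counts, let $X_n$ be the number of clicks on $J$ before date $n$.

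**Proposition 3.** *Let $\mathcal E\prec\mathcal E'$ use click counts. Suppose either that $0<\alpha<1$, or that $\alpha\ge1$, the pair has a bottom start, and $\mathbb P(\theta=0)$ and $\mathbb P(\theta=1)$ are positive. Then there is a constant $\eta>0$ such that, almost surely,*
$$\liminf_{n\to\infty}\frac{u_n}{u_n'}\ge\Lambda^{\min\{\alpha,1\}},\qquad \liminf_{n\to\infty}\frac{X_n-X_n'}{n}\ge\eta.$$
*For $\alpha<1$ this holds under any coupling. For $\alpha\ge1$ it holds under the coupling constructed for Proposition 1.*

For $\alpha>1$ the result does not require the long-run outcome to be unique or deterministic.

### 4.2 Interim Efficiency

In the information structure of GS, let $\mathcal P_{n,L}$ be the probability that individual $n$ reads a correct website when $L$ of the $M$ websites are correct.

**Corollary 1.** *Let types be given by (1), let the initial ranking be uniform, and let $1\le L\le M-2$ with $L\ne\frac{M-1}2$.*

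1. *In each case of Proposition 1, $\mathcal P_{n,L}>\mathcal P_{n,L+1}$ for every $n\ge2$.*
2. *With click counts, $\mu<1$ and any $\alpha>0$,*
$$\liminf_{N\to\infty}\frac1N\sum_{n\le N}(\mathcal P_{n,L}-\mathcal P_{n,L+1})>0.$$

Under the conditions of part 1, correcting one website makes every individual after the first less likely to read a correct report.

## 5 Robustness

### 5.1 Many Signals

Suppose there are $K$ camps with positive sizes $L=(L_1,\dots,L_K)$. Types are now i.i.d. probability vectors $\theta=(\theta^1,\dots,\theta^K)$ with $\mathbb E\theta^i>0$ for all $i$, and $v_m(\theta)=\theta^i/L_i$ for $m$ in camp $i$. Let $w_n$ be the vector of the camps' shares of the first $n$ clicks.

**Proposition 4.** *Consider two environments with click counts, the same type distribution and the same $\alpha\in(0,1]$. Let their camp sizes be $L$ and $L'$, and let their initial scores be arbitrary and positive. Almost surely, all accumulation points $w$ of $(w_n)$ and $w'$ of $(w_n')$ satisfy*
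$$\sum_{i=1}^K(w_i-w_i')\log\frac{L_i}{L_i'}\le0.\tag{6}$$
*If $\alpha<1$, the shares converge to positive deterministic limits, divided equally within each camp. In that case (6) is strict whenever $\mathbb P(\theta^i\theta^j>0)>0$ for some $i,j$ with $L_i/L_i'\ne L_j/L_j'$.*

Inequality (6) is a law of demand, with log size in the role of price. If one camp shrinks and the others keep their sizes, its long-run share cannot fall, however readers substitute between signals.

### 5.2 Ordinal Rankings

Return to two camps with click counts and arbitrary positive initial scores. Let $\sigma_n(m)\in\{1,\dots,M\}$ be the position of $m$ when websites are listed by decreasing score. Ties may be broken using past history and independent randomization. Replace $r_{n,m}^\alpha$ in (2) and (3) by $\beta^{-\sigma_n(m)}$, where $\beta>1$. This is the ranking used by Germano, Gómez and Le Mens (2019) and in Example A3 of GS.

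**Proposition 5.** *In the ordinal model, let $a=|J|$ and $b=|H|$.*

1. *If $\frac ab<\frac1\beta\cdot\frac{\bar\theta}{1-\bar\theta}$, then almost surely $u_n>1$ for all large $n$. If $\frac ab>\beta\cdot\frac{\bar\theta}{1-\bar\theta}$, then almost surely $u_n<1$ for all large $n$.*
2. *Fix $M$ and the type distribution. There is $\bar\beta>1$ such that, for $1<\beta<\bar\beta$ and $a\ne\bar\theta M$, almost surely for all large $n$,*
$$u_n=\beta^{\pm M/2}\,\frac{\sinh(a\lambda)/a}{\sinh(b\lambda)/b},\qquad\lambda=\tfrac12\log\beta,\tag{7}$$
*with the plus sign exactly when $a<\bar\theta M$. The long-run share of $J$ is then strictly increasing in $a$ on each side of $\bar\theta M$.*

For $\bar\theta=\frac12$, part 1 gives the thresholds $M/(1+\beta)$ and $\beta M/(1+\beta)$ of Germano, Gómez and Le Mens, without their restrictions on types. Part 2 is consistent with their proposition. It shows, however, that the monotone form of $AOF$ does not extend to ordinal rankings in general.

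## 6 Conclusions

In the model of Germano and Sobbrio with a uniform initial ranking, the advantage of the fewer is present from the second search onward, whatever the persistence of the algorithm. With click counts, the comparison at every date holds in general exactly when $\alpha\ge1$, and for smaller $\alpha$ it holds in the long run. It can be reversed when users see only an ordered list. The effect of removing an outlet therefore depends on how the platform converts popularity into attention.

# APPENDIX

## A Urns with Different Numbers of Colors

For vectors with the same sum, write $y\succeq z$ ($y$ *majorizes* $z$) if, for every $j$, the $j$ largest entries of $y$ sum to at least as much as the $j$ largest entries of $z$. We use three standard facts. The first two are in Marshall, Olkin and Arnold (2011), and the third is the finite case of Strassen (1965).

- **(F1)** If $z_m\ge z_l$, then $z+e_m\succeq z+e_l$.
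- **(F2)** If $y\succeq z$ and $f$ is convex, then $\sum_mf(y_m)\ge\sum_mf(z_m)$.
- **(F3)** Let $Y$ and $Z$ be random elements of a finite preordered set. If $\mathbb E\Psi(Y)\ge\mathbb E\Psi(Z)$ for every order-preserving real function $\Psi$, they can be coupled so that $Y\ge Z$ almost surely.

Let $I$ be a finite set of colors, and let $f:(0,\infty)\to(0,\infty)$ be any function. For nonempty $A\subseteq I$, the *$A$-urn* is the Markov chain on $(0,\infty)^I$ that moves from $z$ to $z+e_m$ with probability $f(z_m)/\sum_{l\in A}f(z_l)$, for $m\in A$. Coordinates outside $A$ stay fixed.

Call $A$ a *top set* of $z$ if $z_m\ge z_l$ for all $m\in A$ and $l\notin A$. Call it *strict* if all these inequalities are strict.

**Lemma 1.** *Suppose the entries of $z(0)$ differ by integers and $I_0$ is a nonempty top set of $z(0)$. Then the $I_0$-urn $(y(k))$ and the $I$-urn $(z(k))$, both started at $z(0)$, can be coupled so that almost surely $y(k)\succeq z(k)$ for all $k$.*

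**Proof.** Fix a horizon $T$. Order trajectories of length $T$ by majorization at every step, and let $\Psi$ be an order-preserving function of the trajectory. In particular, $\Psi$ is unchanged if the coordinates of any one state are permuted.

For a sequence of draws $h$ of length $|h|\le T$, let $z(h)$ be the resulting state and put $f_m(h)=f(z_m(h))$. Let $P(h)$ be the conditional expectation of $\Psi$ in the $I$-urn, given $h$. Write $hm$ for $h$ followed by $m$. For $|h|<T$ and $A\subseteq I$, define
$$D_A(h)=\sum_{m\in A}f_m(h)\,[P(hm)-P(h)].$$
Since $P(h)$ is the $f(h)$-weighted average of the $P(hm)$, we have $D_I(h)=0$. Hence $D_{I\setminus A}=-D_A$.

We claim that
$$D_A(h)\ge0\quad\text{whenever $A$ is a top set of $z(h)$.}\tag{A.1}$$
The proof is by backward induction on $|h|$.

*Step 1: reduction to strict top sets.* Suppose $z_m(h)=z_l(h)$. Exchanging the labels $m$ and $l$ in all draws after $h$ preserves both probabilities and $\Psi$, so $P(hm)=P(hl)$. Tied colors thus contribute equal terms to $D_A(h)$.

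Let $A$ be a nonempty top set whose smallest score is $t$. Then $D_A(h)$ is a convex combination of the values of $D$ at the strict top sets $\{m:z_m(h)>t\}$ and $\{m:z_m(h)\ge t\}$. Since $D_\emptyset=D_I=0$, we may assume that $A$ is strict, nonempty and different from $I$.

*Step 2: the last draw.* Write $f_m=f_m(h)$ and $Z=\sum_{m\in I}f_m$. Substitute $ZP(h)=\sum_lf_lP(hl)$ in the definition of $D_A$. The terms with both indices in $A$ cancel, leaving
$$Z\,D_A(h)=\sum_{m\in A}\sum_{l\notin A}f_mf_l\,[P(hm)-P(hl)].\tag{A.2}$$
If $|h|=T-1$, each bracket is nonnegative by (F1).

*Step 3: exchanging two draws.* Let $|h|\le T-2$, $m\in A$ and $l\notin A$. The sequences $hml$ and $hlm$ end in the same state, so their continuations have the same law. For any common continuation, the two trajectories agree except at step $|h|+1$, where the first majorizes the second by (F1). Hence $P(hml)\ge P(hlm)$, and
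$$P(hm)-P(hl)\ge-[P(hml)-P(hm)]+[P(hlm)-P(hl)].$$
Insert this in (A.2). Since $f_l(hm)=f_l$ and $f_m(hl)=f_m$, we get
$$Z\,D_A(h)\ge-\sum_{m\in A}f_mD_{I\setminus A}(hm)+\sum_{l\notin A}f_lD_A(hl)=\sum_{m\in I}f_mD_A(hm).$$
Because $A$ is strict and scores differ by integers, $A$ is still a top set after any single draw. The right side is therefore nonnegative by the induction hypothesis. This proves (A.1).

*Step 4: the coupling.* In the $I_0$-urn, $I_0$ is a top set at all times. Given a history $h$ of that urn, the expected increment of $P$ is
$$D_{I_0}(h)\Big/\sum_{m\in I_0}f_m(h)\ge0.$$
So $P$ is a submartingale along the $I_0$-urn, and $\mathbb E\Psi(y)\ge P(\emptyset)=\mathbb E\Psi(z)$. By (F3), there is a coupling with $y(k)\succeq z(k)$ for all $k\le T$.

Finally, the couplings of the two infinite sequences of draws form a weakly compact set. Those that are ordered up to time $T$ form a nonempty closed subset, decreasing in $T$. Any coupling in the intersection has the required property. $\square$

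## B Proofs

**Proof of Proposition 1.** Both environments use the same types and the same independent uniform variables $\xi_n$ on $(0,1)$. With actual clicks, individual $n$ chooses camp $J$ in $\mathcal E$ exactly when $\xi_n\le\Phi_{\theta_n}(u_n)$, and likewise in $\mathcal E'$. Put
$$X_n=\sum_{t<n}\delta_t\sum_{m\in J}c_{t,m},\qquad Y_n=\sum_{t<n}\delta_t-X_n.$$
Under either recording rule, $u_n\ge u_n'$ implies $X_{n+1}-X_n\ge X_{n+1}'-X_n'$. Since $X_1=X_1'=0$, the weak inequalities and the statement about individual clicks follow by induction once we show that
$$X_n\ge X_n'\ \Longrightarrow\ u_n\ge u_n'.\tag{B.1}$$

In each case we will find positive increasing functions $W_C$, one for each camp $C$, such that
$$u_n=\frac{W_J(X_n)}{W_H(Y_n)},\qquad u_n'=\frac{W_{J'}(X_n')}{W_{H'}(Y_n')},\qquad W_J\ge W_{J'},\qquad W_H\le W_{H'}.\tag{B.2}$$
Each of the last two inequalities will be strict at positive arguments when the two camps concerned differ.

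As $X_n+Y_n=X_n'+Y_n'$, (B.2) implies (B.1). For $n\ge2$, at least one of $X_n$ and $Y_n$ is positive. If both inclusions are strict, it follows that
$$u_n>\frac{W_{J'}(X_n)}{W_{H'}(Y_n)}\ge u_n'.$$
This gives the strict statement, since $\Phi_\theta$ is strictly increasing for $0<\theta<1$.

*Cases (a) and (b).* Let $s$ be the common initial score, and take $W_C(x)=(s+x/|C|)^\alpha$. In (a), the websites in a camp remain tied. In (b), $\alpha=1$, so only their average score matters, and the choice within a camp can be made with further independent randomness. Thus (B.2) holds in both cases.

*Case (c).* By (2), an individual who chooses camp $C$ selects $m\in C$ with probability proportional to $s_{n,m}^\alpha$. This does not depend on her type or on the other camp. We can therefore generate an environment from $(\theta_n,\xi_n)$ and, independently, one urn for each camp with $f(s)=s^\alpha$. The $k$th click on a camp goes to the website given by the $k$th draw of its urn.

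Let $W_C(k)$ be the average of the $\alpha$th powers of the scores in $C$ after $k$ draws. It is strictly increasing in $k$, and the two identities in (B.2) hold.

Couple the urns of $J$ and $J'$ by Lemma 1, with $I=J'$ and $I_0=J$. Independently, couple the urns of $H'$ and $H$, with $I=H$ and $I_0=H'$. The bottom start supplies the hypotheses of the lemma. Within each environment the ingredients remain independent, so each environment has the correct law.

Since $f$ is convex, (F2) gives
$$|J'|\,W_{J'}(k)\le|J|\,W_J(k)+\sum_{m\in J'\setminus J}(s'_{1,m})^\alpha\le|J|\,W_J(k)+(|J'|-|J|)\,W_J(0).\tag{B.3}$$
Thus $W_{J'}(k)\le W_J(k)$, strictly if $k\ge1$ and $J\ne J'$. The same argument applies with $(H',H)$ in place of $(J,J')$. This proves (B.2). $\square$

**Proof of Proposition 2.** Let $a=|J|$ and $d_j=(1+j/s)^\alpha-1$. Strict concavity gives $d_1<d_2<2d_1$. Take $a$ large enough that $d_2/a<2d_1/(a+1)$, and put $\hat u=1+2d_1/(a+1)$.

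In a camp of size $k\in\{a,a+1\}$, two first clicks on distinct websites of that camp produce relative prominence $1+2d_1/k\ge\hat u$. Any other pair of first clicks produces at most $1+d_2/a<\hat u$. The former event has probability
$$F(1)\,F\Big(1+\frac{d_1}k\Big)\frac{k-1}{k+d_1}=\bar\theta\,\Big(1-\frac1k\Big)\,\mathbb E\,\frac{\theta}{1+\theta d_1/k}.$$
This is strictly increasing in $k$, so $\mathbb P(u_3\ge\hat u)<\mathbb P(u_3'\ge\hat u)$. $\square$

**Proof of Proposition 3.** Suppose first that $\alpha<1$. Proposition 4, proved independently below, shows that the shares of $J$ and $J'$ converge to constants $w,w'\in(0,1)$ with $(w-w')\log\Lambda>0$. Take $\eta=w-w'$. Since limiting shares are equal within camps,
$$\frac{u_n}{u_n'}\to\Big(\Lambda\,\frac{w(1-w')}{w'(1-w)}\Big)^\alpha>\Lambda^\alpha.$$

Now let $\alpha\ge1$. Committed individuals ensure that, for some constant $\varepsilon>0$, all of $X_n,Y_n,X_n',Y_n'$ eventually exceed $\varepsilon n$. By (B.2) and $X_n\ge X_n'$,
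$$\frac{u_n}{u_n'}\ge\frac{W_J(X_n)}{W_{J'}(X_n)}\cdot\frac{W_{H'}(Y_n)}{W_H(Y_n)}.$$
Each $W_C(k)$ tends to infinity with $k$. So (B.3) and its analogue for $H$ give $\liminf u_n/u_n'\ge\Lambda$.

For a constant $B$ we have $(k/|C|)^\alpha\le W_C(k)\le(k+B)^\alpha$. Hence $u_n'$ eventually lies in a deterministic compact interval $Q\subset(0,\infty)$. Fix $\Lambda_0\in(1,\Lambda)$ and set
$$\eta=\min_{u\in Q}\,[F(\Lambda_0u)-F(u)]>0.$$
With respect to the history of $\mathcal E$ alone, $X_n-\sum_{t<n}F(u_t)$ is a martingale with bounded increments, so it is $o(n)$ almost surely. The same holds in $\mathcal E'$. Since eventually $F(u_t)-F(u_t')\ge\eta$, the result follows. $\square$

**Proof of Corollary 1.** Let $J$ and $J'$ be the sets of correct websites, of sizes $L$ and $L+1$. The restrictions on $L$ keep all camps nonempty and the law of (1) unchanged. Flexible individuals have positive probability, so part 1 follows by taking expectations in Proposition 1.

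If $\mu<1$, both committed types have positive probability. Part 2 then follows from Proposition 3 and Fatou's lemma. $\square$

The last two proofs use an elementary fact.

**Lemma 2.** *If $g_n\ge0$, $\sum_ng_n/n<\infty$ and $g_{n+1}\le g_n+B/n$ for a constant $B>0$, then $g_n\to0$.*

**Proof.** Given $\varepsilon>0$, choose $q\in(0,1)$ with $B(1-q)/q\le\varepsilon$. If $g_n\ge2\varepsilon$, then $g_t\ge\varepsilon$ for $qn\le t\le n$, so $\sum_{qn\le t\le n}g_t/t\ge\varepsilon(1-q)$. This can happen for only finitely many $n$. $\square$

**Proof of Proposition 4.** Step 1 is a direct proof, for general type distributions, of the kind of convergence established by Zhu, Cheung and Xie (2023). Step 2 uses the Jensen inequality that underlies the EM algorithm (Dempster, Laird and Rubin, 1977).

*Step 1: convergence.* On the simplex of rankings define
$$U(r)=\mathbb E\log\sum_mv_m(\theta)\,r_m^\alpha\in[-\infty,0].$$
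This function is finite in the interior and upper semicontinuous by Fatou's lemma. Let $r^*$ be a maximizer, put $g_n=U(r^*)-U(r_n)\ge0$, and set
$$V_n=\sum_{t<n}\Big[\Big(\frac{r^*_{m_t}}{s_{t,m_t}}\Big)^\alpha-S_t^{-\alpha}\Big].$$
By (2) and $x-1\ge\log x$, the expected increment of $V_n$, given the history before $n$, is
$$S_n^{-\alpha}\Big(\mathbb E_\theta\,\frac{\sum_mv_m(\theta)(r_m^*)^\alpha}{\sum_mv_m(\theta)r_{n,m}^\alpha}-1\Big)\ge S_n^{-\alpha}g_n.$$

Let $\varphi(s)=s^{1-\alpha}/(1-\alpha)$ for $\alpha<1$ and $\varphi(s)=\log s$ for $\alpha=1$. Comparing sums with integrals gives a deterministic constant $B$ with
$$V_n\le B+\sum_m(r_m^*)^\alpha\varphi(s_{n,m})-\varphi(S_n)\le B.$$
The last inequality is Hölder's for $\alpha<1$, and follows from $s_{n,m}\le S_n$ for $\alpha=1$. Taking expectations yields $\mathbb E\sum_nS_n^{-\alpha}g_n\le B$. Since $S_n=S_1+n-1$, we get $\sum_ng_n/n<\infty$ almost surely.

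Also $r_{n+1}\ge(S_n/S_{n+1})r_n$ coordinatewise, so $g_{n+1}\le g_n+1/S_n$. By Lemma 2, $g_n\to0$. Every accumulation point of $(r_n)$ therefore maximizes $U$. Traffic shares differ from $r_n$ by $O(1/n)$.

Suppose $\alpha<1$. Each $v_m$ is positive with positive probability, so $U$ is strictly concave where it is finite. The maximizer is thus unique, and by symmetry it is constant within camps. It is also positive. Indeed, if $r_m^*=0$, then
$$U((1-\varepsilon)r^*+\varepsilon e_m)-U(r^*)\ge\alpha\log(1-\varepsilon)+\mathbb E\log(1+v_m(\theta)\varepsilon^\alpha),$$
which is positive for small $\varepsilon$.

*Step 2: comparison.* If $r$ has camp totals $w$, concavity gives
$$U(r)\le U_L(w):=\mathbb E\log\sum_i\theta^i(w_i/L_i)^\alpha,$$
with equality when $r$ is constant within camps. So the accumulation points $w$ and $w'$ maximize $U_L$ and $U_{L'}$ respectively.

Define
$$\pi_i(\theta)=\frac{\theta^i(w_i/L_i)^\alpha}{\sum_j\theta^j(w_j/L_j)^\alpha},\qquad\tilde w=\mathbb E\,\pi(\theta).$$
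The denominator is almost surely positive because $U_L(w)$ is finite. Jensen's inequality gives
$$U_L(\tilde w)-U_L(w)=\mathbb E\log\sum_{i:w_i>0}\pi_i\Big(\frac{\tilde w_i}{w_i}\Big)^\alpha\ge\alpha\sum_{i:w_i>0}\tilde w_i\log\frac{\tilde w_i}{w_i}.$$
The last sum is a relative entropy, so the optimality of $w$ forces $\tilde w=w$. Applying Jensen's inequality again,
$$U_{L'}(w)-U_L(w)=\mathbb E\log\sum_i\pi_i\Big(\frac{L_i}{L_i'}\Big)^\alpha\ge\alpha\sum_iw_i\log\frac{L_i}{L_i'}.\tag{B.4}$$
In the same way,
$$U_L(w')-U_{L'}(w')\ge-\alpha\sum_iw_i'\log\frac{L_i}{L_i'}.$$
By optimality, the two left sides sum to at most zero. This proves (6).

If $\alpha<1$, then $\pi_i>0$ exactly when $\theta^i>0$. Under the stated condition, (B.4) is therefore strict. $\square$

**Proof of Proposition 5.** Step 1 adapts the potential argument of Monderer and Shapley (1996) for fictitious play.

*Step 1: one list is shown with limiting frequency one.* For a list $\sigma$, let $\rho^\sigma(\theta)$ be the vector of click probabilities, and define
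$$p^\sigma=\mathbb E\,\rho^\sigma(\theta),\qquad\ell_m^\sigma=-\sigma(m)\log\beta,\qquad U(\sigma)=\mathbb E\log\sum_mv_m(\theta)\beta^{-\sigma(m)}.$$
The expected relative entropy of $\rho^\sigma(\theta)$ with respect to $\rho^\tau(\theta)$ is
$$d(\sigma,\tau)=U(\tau)-U(\sigma)-p^\sigma\cdot(\ell^\tau-\ell^\sigma).$$
A flexible type has different click probabilities under different lists. As there are finitely many lists, $d(\sigma,\tau)\ge d_0>0$ whenever $\sigma\ne\tau$.

Put
$$G_n(\tau)=s_n\cdot\ell^\tau+\sum_{t<n}\big[U(\sigma_t)-\ell^{\sigma_t}_{m_t}\big].$$
By the rearrangement inequality, $\sigma_n$ maximizes $G_n$. The increment $G_{n+1}(\tau)-G_n(\tau)$ is bounded, and its mean given the past and $\sigma_n$ is $U(\tau)-d(\sigma_n,\tau)$. For $\tau=\sigma_n$ the increment equals $U(\sigma_n)$ exactly. The Azuma–Hoeffding inequality and the Borel–Cantelli lemma give, almost surely and for all $\tau$,
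$$\frac{G_n(\tau)}n=U(\tau)-\frac1n\sum_{t<n}d(\sigma_t,\tau)+O(n^{-1/3}).$$

Let $\psi_n=G_n(\sigma_n)/n$ and $g_n=\min_\tau\frac1n\#\{t<n:\sigma_t\ne\tau\}$. Since $(n+1)\psi_{n+1}\ge n\psi_n+U(\sigma_n)$,
$$\psi_{n+1}-\psi_n\ge\frac{U(\sigma_n)-\psi_n}{n+1}\ge\frac{d_0\,g_n-O(n^{-1/3})}{n+1}.$$
The sequence $\psi_n$ is bounded, so $\sum_ng_n/n<\infty$. As $g_{n+1}\le g_n+1/n$, Lemma 2 gives $g_n\to0$.

Frequencies change by $O(1/n)$ per step. The minimizing list is therefore eventually a fixed, possibly random, list $\sigma^*$ whose frequency tends to one. By the martingale law of large numbers, $s_n/n\to p^*:=p^{\sigma^*}$. It follows that $\sigma^*$, and every $\sigma_n$ with $n$ large, lists the websites in weakly decreasing order of $p^*$.

*Step 2: part 1.* By symmetry it suffices to treat the case $\frac ba\cdot\frac{\bar\theta}{1-\bar\theta}>\beta$. Let $u^*$ be the relative prominence under $\sigma^*$. For $m$ in camp $C$ we have $p_m^*=q_C\,\beta^{-\sigma^*(m)}$, with positive constants $q_J,q_H$ satisfying
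$$R:=\frac{q_J}{q_H}=\frac ba\cdot\frac{\mathbb E[\theta k(\theta)]}{\mathbb E[(1-\theta)k(\theta)]}=\frac ba\cdot\frac{F(u^*)}{u^*(1-F(u^*))},\qquad k(\theta)=\frac1{\theta u^*+1-\theta}.\tag{B.5}$$

Suppose $u^*\le1$. Then $J$ does not fill the top $a$ positions, so some website of $H$ is immediately above a website of $J$. This forces $R\le\beta$. But $k$ is nondecreasing, so $\operatorname{Cov}(\theta,k(\theta))\ge0$, and (B.5) gives $R\ge\frac ba\cdot\frac{\bar\theta}{1-\bar\theta}>\beta$. This contradiction shows that $u^*>1$.

It remains to handle ties in $p^*$. Websites in the same camp have different values of $p^*$. Every tie is thus between two websites from opposite camps that are adjacent in $\sigma^*$. For large $n$, the list $\sigma_n$ differs from $\sigma^*$ only by swaps of such pairs.

If no tied pair has its $J$-website on top in $\sigma^*$, then $u_n\ge u^*>1$. Otherwise $R=1/\beta$. Since $F(u^*)>\bar\theta$, (B.5) then gives
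$$u^*=\beta\cdot\frac ba\cdot\frac{F(u^*)}{1-F(u^*)}>\beta^2.$$
Each website moves by at most one position, so $u_n\ge u^*/\beta^2>1$.

*Step 3: part 2.* As $\beta\downarrow1$, uniformly over the finitely many lists and camp sizes, $p_m^\sigma\to\bar\theta/a$ for $m\in J$ and $p_m^\sigma\to(1-\bar\theta)/b$ for $m\in H$. For $\beta$ close to one, Step 1 therefore shows that $J$ eventually fills the top $a$ positions if $a<\bar\theta M$, and the bottom $a$ positions if $a>\bar\theta M$.

Summing the geometric weights gives, in these two cases respectively,
$$u_n=\frac ba\,\beta^{a}\,\frac{1-\beta^{-a}}{1-\beta^{-b}}\qquad\text{and}\qquad u_n=\frac ba\,\beta^{-b}\,\frac{1-\beta^{-a}}{1-\beta^{-b}},$$
which is (7). Since $\sinh(x)/x$ is strictly increasing for $x>0$ and $b=M-a$, the expression (7) is strictly increasing in $a$ for either sign. The long-run share of $J$ is $F$ evaluated at (7), and $F$ is strictly increasing. $\square$
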